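# The Price of Collusion in Differentially Private Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint differential privacy protects each user of a recommender against a coalition of all the others. We determine how the error of matrix completion depends on the coalition size $c$. Consider $m$ users, $n$ items and rank $r$, with $m\ge n\gtrsim r^3+\log m$. The server is trusted, the $|\Omega|\le mn$ samples are uniform, the noise is comparable to a typical entry, and the entries and condition number are at most polylogarithmic. For $\epsilon\le1$ and $\delta=m^{-3}$, we show that the minimax mean squared error is, up to polylogarithmic factors,

$$\min\Big\{1,\ \frac{rm}{|\Omega|}+\frac{r\min\{c\mu^2,r\}\,n^2}{m|\Omega|\epsilon^2}\Big\}.$$

Here $\mu\gtrsim\log m$ is a strong incoherence parameter, which is logarithmic for random factors. The upper bound is attained in polynomial time. For square matrices with logarithmic $\mu$ and $\epsilon=1$, the sample complexity is therefore $\widetilde\Theta(nr\min\{c,r\})$. In this setting joint privacy forces a quadratic dependence on the rank, while privacy against a bounded coalition costs only logarithmic factors.

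## 1 INTRODUCTION

In matrix completion, a server collects a few ratings from each of $m$ users and estimates a rank-$r$ matrix $X^*\in\mathbb R^{m\times n}$ of preferences. User $i$ receives row $i$ of the estimate, which may leak the ratings of other users. The standard protection is joint differential privacy (Kearns et al., 2014): the outputs of any $m-1$ users, taken together, must be insensitive to all data of the remaining user.

Wang, Zhao and Kolar (2023) gave a jointly private gradient method, DPLMC, whose main gain is its dependence on the rank. It lowers the required number of observations from $\widetilde O(r^6m)$ to $\widetilde O(r^2m)$ and removes a factor $r$ from the privacy error. Without privacy, $\widetilde O(rm)$ observations suffice, so one may ask whether the second factor of $r$ is needed. Wang et al. also propose studying federated differential privacy (Zheng et al., 2021). That notion has a weak version, against one other user, and a strong version, against all of them.

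We show that these two questions are connected. We keep the protection at the user level and let the adversary be any coalition of $c$ users. For square matrices with weakly correlated users, the second factor of $r$ becomes $\min\{c,r\}$, up to logarithms.

**Contributions.** Under the assumptions of Section 3, we prove the following.

- We give a lower bound for all mechanisms and all coalition sizes, at unit noise and for $n\gtrsim r+\log m$ (Theorem 5.3). For $m=n$, it shows that no jointly private method can improve the sample size $r^2m$ of DPLMC by more than logarithms.
- We give polynomial-time methods that match this bound up to polylogarithmic factors when $r^3\le n$ (Theorems 5.1 and 5.2). For small coalitions, they serve every user accurately at sample sizes where no useful shared model can be released privately.
- The gain from limiting collusion is governed by the correlation $\mu$ between users, through the product $c\mu^2$. When users form tight clusters, one user is as costly to protect against as all of them.

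Table 1: Privacy term of the relative error $\|\widehat X-X^*\|_F^2/\|X^*\|_F^2$, up to logarithms and regularity parameters. The first two rows are the bounds tabulated by Wang et al. (2023), divided by $r$ to make them relative. They need a good initialization, but not our entry bound or $r^3\le n$.

| Result | Adversary | Sample size condition | Privacy term |
|---|---|---|---|
| Private ALS (Chien et al., 2021) | all other users | $r^6m$ | $r^4n^2/(m\lvert\Omega\rvert\epsilon^2)$ |
| DPLMC (Wang et al., 2023) | all other users | $r^2m$ | $r^3n^2/(m\lvert\Omega\rvert\epsilon^2)$ |
| Upper bound (Theorem 5.2) | any $c$ users | $rm$ | $r\min\{c\mu^2,r\}n^2/(m\lvert\Omega\rvert\epsilon^2)$ |
| Lower bound (Theorem 5.3) | any $c$ users | $rm$ | the same |

**Notation.** We write $X_i$ for row $i$ of $X$, viewed as a column vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_{(k)}$ is the largest Euclidean norm of $k$ coordinates of $v$. The map $\mathrm{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log m$.

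## 2 RELATED WORK

McSherry and Mironov (2009), Jain et al. (2018), Chien et al. (2021) and Wang et al. (2023) broadcast a private model that each user then personalizes. A broadcast that is private against every single user is already jointly private, so such methods cannot benefit from a bound on collusion. Zha (2024) gives private lower bounds for trace regression, where a single measurement is protected and the whole estimate is public. For non-private completion with linear dependence on the rank, see Chen (2015) and Hariri (2026).

The case $c=1$ is marginal differential privacy (Kannan et al., 2018). The closest work to ours is by Aliakbarpour et al. (2024). They separate marginal from joint privacy on indexed mean estimation and classification, where each user wants one coordinate of a common mean. In matrix completion, the query that a user wants answered is itself latent, and it must be inferred from a model that cannot be released. We know of no earlier rates for matrix completion under bounded collusion. The idea of privatizing predictions instead of models appears in Dwork and Feldman (2018).

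Our lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) in the form of a score attack (Cai et al., 2023). Our algorithm builds on the noisy power method (Hardt and Price, 2014), propose-test-release (Dwork and Lei, 2009), and the sparse PCA relaxation of d'Aspremont et al. (2007). Privately estimating coherence in order to calibrate noise was used by d'Orsi and Novikov (2026). Our test applies this idea to the propagation of sparse perturbations through an entire iteration.

## 3 PRELIMINARIES

### 3.1 Noisy Matrix Completion

Throughout, $m\ge n\ge2$, and the integer $k\in[1,n]$ is the expected number of ratings per user. Put $p=k/n$, $N=mp$ and $|\Omega|=mk$. Each entry $(l,j)$ is observed an independent Poisson$(p)$ number of times. Each observation equals $X^*_{lj}$ plus independent $\mathcal N(0,\nu^2)$ noise, with $\nu\le1$. This is uniform sampling with replacement and a Poisson sample size.

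We scale the matrix so that a typical entry has order one. Let $\bar\sigma=2\sqrt{mn/r}$. For $\kappa,B,\mu\ge1$, the class $\mathcal X(r,\kappa,B,\mu)$ consists of the rank-$r$ matrices with

$$\bar\sigma/\kappa\le\sigma_r\le\sigma_1\le\bar\sigma,\qquad \max_{l,j}|X_{lj}|\le B,\qquad \max_{i\ne l}|(\Pi_s)_{il}|\le\frac{\mu\sqrt r}{m}\quad\text{for all }s>0. \tag{3.1}$$

Here $\Pi_s$ projects onto the left singular vectors with singular value at least $s$.

The first two conditions imply standard incoherence with parameter $\kappa^2B^2$. The third is a version of the strong incoherence of Candès and Tao (2010). It holds automatically when $\mu\ge\kappa^2B^2\sqrt r$. For $n\gtrsim r+\log m$, a product of Gaussian factors satisfies (3.1) with high probability, with $\kappa=4$ and $B,\mu=O(\log m)$; see Appendix C. All parameters are public.

### 3.2 Privacy Notion

A user's data is an arbitrary finite list of item–rating pairs. A trusted server receives all data and sends $\widehat X_i\in\mathbb R^n$ to user $i$. We assume $0<\epsilon\le1$, $0<\delta\le1/2$ and $1\le c\le m-1$.

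**Definition 3.1 (Coalition privacy).** A mechanism is $(c,\epsilon,\delta)$-private if the following holds. For every set $S$ of at most $c$ users, every two data sets $\mathcal D,\widetilde{\mathcal D}$ that differ only in one user outside $S$, and every event $O$,

$$\mathbb P_{\mathcal D}\big[(\widehat X_i)_{i\in S}\in O\big]\le e^\epsilon\,\mathbb P_{\widetilde{\mathcal D}}\big[(\widehat X_i)_{i\in S}\in O\big]+\delta.$$

Joint privacy is the case $c=m-1$. Let $\mathcal R_c$ be the infimum, over $(c,\epsilon,\delta)$-private mechanisms, of

$$\sup_{X^*\in\mathcal X(r,\kappa,B,\mu)}\ \frac1{mn}\,\mathbb E\|\widehat X-X^*\|_F^2 .$$

## 4 PROPOSED METHOD

Let $h=1/\bar\sigma$, $M=hX^*$ and $G=M^\top M$, and let $P$ project onto the row space of $M$. The nonzero eigenvalues of $G$ lie in $[\kappa^{-2},1]$. For each recipient $i$, we apply a polynomial approximation of $P$ to her own ratings. Another user influences this computation through her correlation with the recipient, which (3.1) allows us to clip at order $\mu\sqrt r/m$.

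The difficulty is that the recipient's ratings are sparse. At the start, another user who rated the same items has a large influence, and the noise needed to hide it can erase the signal. We therefore run the first half of the iteration secretly, without noise, and test privately that this influence has decayed.

**Parameters.** For sufficiently large absolute constants $C_0$ and $C_1\ge10$, set

$$L=\lceil C_0\max\{\kappa,B,\log(m/\delta)\}\rceil,\quad K=L^3,\quad T=L^2,\quad Q=KT,\quad\Lambda=L^{C_1},$$

$$\theta=\sqrt{\frac rk}+\frac{\mu\sqrt{crk}}{N\epsilon},\qquad \omega=\frac{\Lambda\sqrt c}{\epsilon},\qquad\zeta=\frac{\Lambda r}N,\qquad\phi=\min\Big\{1,\sqrt{\frac{kr}n}\Big\},\qquad\chi=\frac{hn}{r^{3/2}}.$$

Here $\theta$ is the target accuracy and $\omega$ is the noise multiplier. With $H=1/(2\sqrt m)$ and $\rho_d=\max\{2^{-d}H,h\}$, the clipping levels are

$$\tau_0=\Lambda\frac rm\Big(1+\frac n{k^2}\Big),\qquad\tau_d=\frac{4\mu\sqrt r}m\cdot\frac{\rho_d}h\quad(d\ge1).$$

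If $\theta>\Lambda^{-11}$, the algorithms output zero. Otherwise $\Lambda^{22}r\le k$.

**Batches.** Assign each rating independently and uniformly to one of $J=4Q+3$ batches. For each batch, form the $m\times n$ matrix of summed ratings and multiply it by $hJ/p$. Replace a row by zero if it has more than $k$ nonzero entries or squared norm above $\zeta$. Name the resulting matrices $Z_*$ and $Z_t,W_t$ for $0\le t\le2Q$. Let $A_t=W_t^\top Z_t$, and let $z_i$ be row $i$ of $Z_*$.

**The iteration.** Step $t$ has input $v_t$ and output $o_t$, and belongs to epoch $e(t)=\lceil t/K\rceil$. Epoch $0$ consists of the seed $o_0$ alone. The inputs are

$$v_t=\sum_{s:\,e(s)=e(t)-1}o_s\ -\sum_{s<t:\,e(s)=e(t)}o_s\ =:\ \sum_{s<t}a_{ts}o_s. \tag{4.1}$$

If $o_t=Gv_t$ at every step, each epoch multiplies its first input by $F(G)$, where $F(\lambda)=1-(1-\lambda)^K$. Our choice of $K$ gives $\|F(G)-P\|\le e^{-L}$.

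**The test statistic.** In the secret half, $o_t=A_tv_t$. A perturbation of $o_s$ then reaches $v_t$ through the matrix

$$\Phi_{ts}=a_{ts}I+\sum_{s<u<t}a_{tu}A_u\Phi_{us}.$$

We measure its action on sparse vectors by the norm

$$\|\Phi\|_\star=\max\Big\{\|\Phi Y^{1/2}\|_F:\ Y\succeq0,\ \operatorname{tr}Y\le1,\ \textstyle\sum_{j,j'}|Y_{jj'}|\le k\Big\},$$

whose square is the value of a semidefinite program. With $w_d=\max\{2^{-d/L},\phi\}$, define

$$\Gamma_i=\max\Big\{\max_{0\le s<t\le Q+1}\frac{\|\Phi_{ts}\|_\star}{w_{e(t)-e(s)}},\ \max_{1\le t\le Q+1}\frac{\|v_t\|_{(k)}}{\chi\,w_{e(t)}}\Big\}. \tag{4.2}$$

The key property is that $1/\Gamma_i$ has small sensitivity on all data sets (Lemma A.1).

### 4.1 Algorithm for Small Coalitions

**Algorithm 1.** For each recipient $i$, using independent Gaussian noise:

1. Set $o_0=W_0^\top\mathrm{clip}_{\tau_0}(Z_0z_i)$.
2. For $t=1,\dots,Q$, set $o_t=A_tv_t$.
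3. Add Gaussian noise of standard deviation $\omega\Lambda\zeta$ to $1/\Gamma_i$. If the result is below $2\Lambda^{-3}$, output zero and stop.
4. Add Gaussian noise of standard deviation $\omega\Lambda^7\zeta\chi\phi$ to each coordinate of $o_Q$.
5. For $t=Q+1,\dots,2Q$ and $d=e(t)-T$, set
$$o_t=W_t^\top\mathrm{clip}_{\tau_d}(Z_tv_t)+\mathcal N(0,4\omega^2\tau_d^2\zeta I),$$
leaving the recipient's own coordinate $i$ unclipped.
6. Output $\widehat X_i=\mathrm{clip}_B\big(h^{-1}\sum_{e(t)=2T}v_t\big)$.

### 4.2 Algorithm for Large Coalitions

When $c\mu^2>r$, we use the same iteration to build a shared model.

**Algorithm 2.** Compute the parameters with $\mu=1$ and with $Lr$ in place of $c$.

1. For $b=1,\dots,Lr$, set $o_0=\dots=o_{Q-1}=0$ and $o_Q=g_b\sim\mathcal N(0,\Lambda^{-4}H^2I)$. Run line 5 of Algorithm 1, clipping all coordinates. Keep the first input of epoch $2T$ as column $b$ of a matrix $Y$.
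2. Let $\widehat P$ project onto the top $r$ left singular vectors of $Y$.
3. Output $\widehat X_i=\mathrm{clip}_B(h^{-1}\widehat Pz_i)$ to each user $i$.

## 5 MAIN RESULTS

### 5.1 Privacy Guarantee

**Theorem 5.1.** Let $r^3\le n$. Algorithm 1 is $(c,\epsilon,\delta)$-private, and Algorithm 2 is $(m-1,\epsilon,\delta)$-private. Both run in polynomial time.

The theorem makes no assumption on the data. In particular, coalition members may choose their ratings adversarially.

### 5.2 Utility Guarantee

**Theorem 5.2.** Let $r^3\le n$ and $X^*\in\mathcal X(r,\kappa,B,\mu)$. With probability at least $1-m^{-10}$, Algorithm 1 satisfies

$$\max_i\frac{\|\widehat X_i-X_i^*\|^2}n\le L^C\Big(\frac rk+\frac{c\mu^2rn^2}{m^2k\epsilon^2}\Big).$$

With the same probability, Algorithm 2 satisfies

$$\frac{\|\widehat X-X^*\|_F^2}{mn}\le L^C\Big(\frac rk+\frac{r^2n^2}{m^2k\epsilon^2}\Big).$$

Neither algorithm needs an initial estimate. The outputs are bounded, so both inequalities also hold in expectation after enlarging $C$.

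### 5.3 Lower Bound

**Theorem 5.3.** There is an absolute constant $C$ such that, if $\nu=1$, $n\ge C(r+\log m)$, $\kappa\ge4$, $B,\mu\ge C\log m$ and $\delta\le m^{-3}$, then

$$\mathcal R_c\ge\frac1C\min\Big\{1,\ \frac rk+\frac{r\min\{c\mu^2/\log m,\ r\}\,n^2}{m^2k\epsilon^2}\Big\}.$$

Discarding repeated ratings preserves privacy, so the bound also holds for Bernoulli sampling with probability $1-e^{-p}$. Combining the three theorems and substituting $k=|\Omega|/m$ gives the minimax rate.

**Corollary 5.4.** In the setting of Theorem 5.3, let $r^3\le n$ and $\delta=m^{-3}$, and let $\kappa$ and $B$ be polylogarithmic in $m$. Then

$$\mathcal R_c=\widetilde\Theta\Big(\min\Big\{1,\ \frac{rm}{|\Omega|}+\frac{r\min\{c\mu^2,r\}\,n^2}{m|\Omega|\epsilon^2}\Big\}\Big).$$

If also $m=n$ is large, $\epsilon=1$ and $\mu$ is polylogarithmic, then $|\Omega|=\widetilde\Theta(nr\min\{c,r\})$ is necessary and sufficient for a small constant error.

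In the last setting, take $r=\lfloor n^{1/3}\rfloor$. Then $\widetilde O(n^{4/3})$ ratings suffice against any coalition of constant size. Every jointly private method, and hence every method that broadcasts a private model, needs order $n^{5/3}$.

## 6 CONCLUSION AND FUTURE WORK

Under the assumptions of Corollary 5.4, the privacy error grows linearly in $c\mu^2$ until this product reaches the rank, up to logarithms. Further collusion costs nothing more.

The upper bound establishes a rate and is not tuned for practice. It splits the sample, its logarithmic exponent is large, and we report no experiments. Three questions remain open here: the upper bound for $r>n^{1/3}$, the rate when the noise is much smaller than the entries, and the exact rate when only single ratings are protected.

## A Proof of Theorem 5.1

We may assume $\theta\le\Lambda^{-11}$. The definitions, together with $r\le k\le n$ and $r^3\le n$, give

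$$\sqrt rH=h\sqrt n\le\chi,\qquad\sqrt{r/N}=2hn/\sqrt k,\qquad h\sqrt k\le\chi\phi\le H\sqrt{k/r}.$$

Hence the standard deviations in lines 3, 4 and 5 satisfy

$$\omega\Lambda\zeta\le\Lambda^3\theta,\qquad\omega\Lambda^7\zeta\chi\phi\le\Lambda^9\theta H,\qquad2\omega\tau_d\sqrt\zeta\le16\Lambda^{3/2}\theta\rho_d. \tag{A.1}$$

For every $k$-sparse vector $x$ and every matrix $D$, we have

$$\|\Phi x\|\le\|\Phi\|_\star\|x\|,\qquad\|D\Phi\|_\star\le\|D\|\|\Phi\|_\star,\qquad\|\Phi\|_\star\le\min\{\|\Phi\|,\ \sqrt k\max_j\|\Phi e_j\|\}. \tag{A.2}$$

The first inequality follows by taking $Y=xx^\top/\|x\|^2$, and the second from the same property of the Frobenius norm. The two bounds in the third follow from the two constraints on $Y$.

**Lemma A.1.** Consider two collections of batch matrices that differ only in row $l\ne i$, and mark the second by tildes. Before line 4,

$$|1/\Gamma_i-1/\widetilde\Gamma_i|\le\Lambda\zeta,\qquad\|\widetilde v_{Q+1}-v_{Q+1}\|\le\Lambda\zeta\,\Gamma_i\widetilde\Gamma_i\,\chi\phi.$$

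*Proof.* We have $\widetilde o_u-o_u=\widetilde A_u(\widetilde v_u-v_u)+(\widetilde A_u-A_u)v_u$. Linearity of (4.1) therefore gives

$$\widetilde v_t-v_t=\widetilde\Phi_{t0}(\widetilde o_0-o_0)+\sum_{0<u<t}\widetilde\Phi_{tu}(\widetilde A_u-A_u)v_u,$$

and in the same way

$$\widetilde\Phi_{ts}-\Phi_{ts}=\sum_{s<u<t}\widetilde\Phi_{tu}(\widetilde A_u-A_u)\Phi_{us}.$$

Each $\widetilde A_u-A_u$ is a difference of two matrices $xz^\top$, where $x$ and $z$ are $k$-sparse with norm at most $\sqrt\zeta$. By (A.2),

$$\|\widetilde\Phi_{tu}xz^\top\Phi_{us}\|_\star\le\zeta\|\widetilde\Phi_{tu}\|_\star\|\Phi_{us}\|_\star,\qquad\|\widetilde\Phi_{tu}xz^\top v_u\|\le\zeta\|\widetilde\Phi_{tu}\|_\star\|v_u\|_{(k)}.$$

The vector $\widetilde o_0-o_0$ is a difference of two $k$-sparse vectors, each of norm at most

$$\tau_0\sqrt\zeta=2\sqrt\Lambda\,\zeta h\big(\sqrt k+n/k^{3/2}\big)\le4\sqrt\Lambda\,\zeta\chi.$$

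Now use $w_aw_b\le w_{a+b}$, and note that $\Gamma_i\ge1$ because $\Phi_{10}=I$. We obtain

$$\|\widetilde\Phi_{ts}-\Phi_{ts}\|_\star\le2Q\zeta\,\Gamma_i\widetilde\Gamma_i\,w_{e(t)-e(s)},\qquad\|\widetilde v_t-v_t\|\le(8\sqrt\Lambda+2Q)\,\zeta\,\Gamma_i\widetilde\Gamma_i\,\chi w_{e(t)}.$$

Since $8\sqrt\Lambda+2Q\le\Lambda$, it follows that $|\Gamma_i-\widetilde\Gamma_i|\le\Lambda\zeta\Gamma_i\widetilde\Gamma_i$. This is the first claim. The second follows because $w_{T+1}=\phi$. ∎

**Algorithm 1.** Fix a coalition $S$ and two data sets that differ in a user $l\notin S$. Condition on the batch assignments, taken equal for all users other than $l$.

Call $i\in S$ *bad* if $\max\{\Gamma_i,\widetilde\Gamma_i\}>\Lambda^3$. For a bad recipient, Lemma A.1 shows that both reciprocals are at most $1.5\Lambda^{-3}$. The test noise has standard deviation at most $\Lambda^{-8}$, so she passes with probability at most $e^{-L}$ in either run. Setting the outputs of all bad recipients to zero changes each law by at most $me^{-L}\le\delta/8$ in total variation.

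The output of any other recipient is a function of the following releases:

- the noisy test statistic, whose mean changes by at most $\Lambda\zeta$;
- the vector $v_{Q+1}$ after line 4, whose mean changes by at most $\Lambda^7\zeta\chi\phi$;
- the $Q$ outputs of line 5, whose means change by at most $2\tau_d\sqrt\zeta$ given the earlier releases.

Thus the coalition sees a function of at most $c(Q+2)$ Gaussian mechanisms with multiplier $\omega$. Lemma E.1 applies with $\varrho\le\epsilon^2/\Lambda$ and gives $(\epsilon,\delta/2)$-indistinguishability. Restoring the bad recipients adds at most $(1+e)\delta/8\le\delta/2$.

**Algorithm 2.** The projector $\widehat P$ is a function of $LrQ$ Gaussian mechanisms with multiplier $\Lambda\sqrt{Lr}/\epsilon$. It is therefore $(\epsilon,\delta)$-differentially private. Each output depends only on $\widehat P$ and the recipient's own data.

**Running time.** Both algorithms consist of polynomially many matrix operations and semidefinite programs. It suffices to compute $1/\Gamma_i$ to additive error $\Lambda\zeta$. This at most triples its sensitivity, which still leaves $\varrho\le\epsilon^2/\Lambda$ and preserves the margins of the test. ∎

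## B Proof of Theorem 5.2

If $\theta>\Lambda^{-11}$, the zero output has mean squared error at most $B^2\le\Lambda^{23}\theta^2$ in every row. So assume $\theta\le\Lambda^{-11}$, which implies $\Lambda\le m$.

Below, "with high probability" means with failure probability at most $m^{O(1)}e^{-L/32}$. We use $m^{O(1)}$ such events, so for large $C_0$ they hold together with probability at least $1-m^{-10}$.

We analyze the *ideal run*, which omits row zeroing, the test, and the clipping in lines 1 and 5. We show that with high probability none of these operations has an effect, so the two runs coincide. In the ideal run, the batches are independent with mean $M$, and $v_t$ is independent of $(Z_t,W_t)$.

If every $A_u$ is replaced by $G$, then $\Phi_{ts}$ becomes a polynomial $q_{ts}(G)$. We use this notation for all $0\le s<t\le2Q$. By (4.1),

$$q_{ts}(\lambda)=\pm(1-\lambda)^aF(\lambda)^b\quad\text{for some integers }a,b\ge0,$$

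so $\|q_{ts}(G)\|\le1$. If $t$ is the $j$-th step of its epoch, then $q_{t0}=(1-\lambda)^{j-1}F^{e(t)-1}$.

Let $\mathcal A$ consist of an orthonormal basis of the row space and the normalizations of all nonzero vectors $q_{ts}(G)M_l$. Define

$$[\xi]=\max_{x\in\mathcal A}|x^\top\xi|,\qquad\|v\|_\diamond=\frac{\|v\|}{\sqrt n}+\frac{\|v\|_\infty}{\sqrt k},\qquad\eta=\Lambda\sqrt{r/k}\le\Lambda\theta.$$

Then $\|P\xi\|\le\sqrt r\,[\xi]$. Condition (3.1) gives

$$\|M_l\|\le Bh\sqrt n=B\sqrt rH,\qquad\|Pe_j\|\le\kappa\|Me_j\|\le\kappa B\sqrt{r/n}. \tag{B.1}$$

The next lemma is proved in Appendix D.

**Lemma B.1 (Sampling errors).** Each of the following holds with high probability.

(i) No row is zeroed, $\|Z_*-M\|\le\eta$, and $\|A_t-G\|\le\eta$ for all $t$.

(ii) For $v$ independent of $(Z_t,W_t)$ and $\xi=(A_t-G)v$,

$$\|\xi\|_\infty\le\eta\|v\|_\diamond,\qquad[\xi]\le\eta\|v\|/\sqrt n,\qquad\|(Z_t-M)v\|_\infty\le\Lambda\sqrt{r/N}\,\|v\|_\diamond.$$

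(iii) We have $\|Z_0z_i\|_\infty\le\tau_0$ and $\|o_0\|\le\eta H\sqrt n$. The error $\xi_0=o_0-GM_i$ satisfies $[\xi_0]\le\eta H$ and $\|\xi_0\|_\infty\le\Lambda\chi/\sqrt k$.

**Propagation of errors.** Consider (4.1) with zero outputs before step $s$. Suppose $o_s=f+\xi_s$ with $f=Pf$, and write $o_u=Gv_u+\xi_u$ for $u>s$. Then $v_t$ has two representations:

$$v_t=q_{ts}(G)f+\sum_{s\le u<t}q_{tu}(G)\xi_u=y_t+\sum_{s\le u<t}a_{tu}\xi_u, \tag{B.2}$$

where $y_t$ lies in the row space. Applying $P$ to both gives

$$\|y_t\|\le\|f\|+2\sum_{u<t}\|P\xi_u\|. \tag{B.3}$$

The last sum in (B.2) has at most $2K$ nonzero terms, all from the current or previous epoch. We call these errors *recent*. By (B.1), $\|y_t\|_\diamond\le2\|y_t\|/\sqrt n$, and always $\|\xi\|_\diamond\le2\|\xi\|_\infty$. Hence, for any $b>0$,

$$\|y_t\|\le b\sqrt n\ \text{ and }\ \|\xi_u\|_\infty\le2b\text{ for all recent errors}\quad\Longrightarrow\quad\|v_t\|_\diamond\le10Kb. \tag{B.4}$$

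**Lemma B.2 (The secret half).** With high probability, $\Gamma_i\le\Lambda^2$. Moreover, after line 4, $[\xi_t]\le\Lambda^{10}\theta H$ for all $t\le Q$, and $\|\xi_t\|_\infty\le\Lambda^{10}\theta H$ throughout epoch $T$.

*Proof.* From $\Phi_{ts}=q_{ts}(G)+\sum_{s<u<t}q_{tu}(G)(A_u-G)\Phi_{us}$, induction gives $\|\Phi_{ts}\|\le1+2Q\eta\le2$.

*The matrices $\Phi_{ts}$.* Start the recursion at step $s$ with $f=0$ and $\xi_s=e_j$, so that $v_t=\Phi_{ts}e_j$. Lemma B.1(ii) gives $[\xi_u]\le2\eta/\sqrt n$ for $u>s$. By (B.1) and (B.3), $\|y_t\|\le3\Lambda\sqrt{r/n}$.

Put $d=e(t)-e(s)$ and $b_d=\max\{2^{-d},3\Lambda\sqrt r/n\}$. Induction on $t$, using (B.4) and Lemma B.1(ii), gives

$$\|v_t\|_\diamond\le10Kb_d,\qquad\|\xi_t\|_\infty\le10K\eta\,b_d\le b_d.$$

In particular, $\|\Phi_{ts}e_j\|\le10K\sqrt n\,b_d$. By (A.2),

$$\|\Phi_{ts}\|_\star\le\min\Big\{2,\ 10K\max\{n2^{-d},\,3\Lambda\sqrt{kr/n}\}\Big\}\le60K\Lambda\,w_d\le\Lambda^2w_d.$$

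The middle step uses $\min\{1,n2^{-d}\}\le(n2^{-d})^{1/L}\le2\cdot2^{-d/L}$.

*The recipient's iterates.* Now take $s=0$ and $f=GM_i$. Since $\|v_t\|\le2\|o_0\|$, Lemma B.1 gives $[\xi_t]\le\eta H$ for all $t\le Q$. Hence $\|y_t\|\le Lh\sqrt n$. The same induction applies with $b_e=\max\{2^{-e}\Lambda\chi/\sqrt k,\ Lh\}$ and $e=e(t)$. By (B.1) and (B.2),

$$\|v_t\|_{(k)}\le\Lambda\phi\|y_t\|+4K\sqrt k\,b_e\le(L+4K)\Lambda\chi w_e\le\Lambda^2\chi w_e.$$

This proves $\Gamma_i\le\Lambda^2$.

Finally, $b_T=Lh$, so in epoch $T$ we have $\|\xi_t\|_\infty\le10KL\eta h\le\Lambda^2\theta H$. By (A.1), line 4 adds at most $L\Lambda^9\theta H$ to each of $[\xi_Q]$ and $\|\xi_Q\|_\infty$. ∎

Since $1/\Gamma_i\ge\Lambda^{-2}$, the test passes with high probability.

**Lemma B.3 (The noisy half).** Take $s=0$ and $f\in\{GM_i,0\}$ in (B.2). Suppose $[\xi_t]\le H/\Lambda$ for $t\le Q$, and $\|\xi_t\|_\infty\le H/\Lambda$ in epoch $T$. With high probability, every step $t$ of epoch $T+d$, for $1\le d\le T$, satisfies

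$$\max\{[\xi_t],\|\xi_t\|_\infty\}\le\Lambda^3\theta\rho_d,\qquad|(Z_tv_t)_l|\le\tau_d\quad(l\ne i).$$

If $f=0$, the last bound holds for all $l$ and does not use the third condition in (3.1).

*Proof.* We use induction on $t$. All earlier errors have $[\xi_u]\le H/\Lambda$, so $\|y_t\|\le Lh\sqrt n$. Applying (B.4) with $b=L\rho_d$ gives $\|v_t\|_\diamond\le\Lambda\rho_d$.

By Lemma B.1(ii), the sampling error contributes at most $\Lambda^2\theta\rho_d$ to each of $[\xi_t]$ and $\|\xi_t\|_\infty$. By (A.1), the Gaussian noise contributes at most $16L\Lambda^{3/2}\theta\rho_d$. This proves the first bound.

For the second, (B.2) gives

$$|(Z_tv_t)_l|\le|M_l^\top q_{t0}(G)f|+\|M_l\|\sum_{u<t}[\xi_u]+\|(Z_t-M)v_t\|_\infty.$$

The middle term is at most $2QB\sqrt rH^2/\Lambda\le\sqrt r/m$. The last term is at most

$$\Lambda^2\sqrt{\frac rN}\,\rho_d=\frac{\Lambda^2}2\sqrt{\frac rk}\cdot\frac{\sqrt r}m\cdot\frac{\rho_d}h\le\frac{\sqrt r}m\cdot\frac{\rho_d}h.$$

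When $f=GM_i$, the first term equals $|g(MM^\top)_{li}|$ for $g(\lambda)=\lambda^2q_{t0}(\lambda)$. On $[0,1]$, $g$ is the product of a nondecreasing and a nonincreasing function with values in $[0,1]$. Hence $\int_0^1|g'|\le2$. Since $g(0)=0$,

$$g(MM^\top)=\int_0^1g'(x)\,\Pi_{\bar\sigma\sqrt x}\,dx.$$

By (3.1), the first term is at most $2\mu\sqrt r/m$ for $l\ne i$. The three terms sum to at most $\tau_d$. ∎

**Error of Algorithm 1.** Lemma B.2 supplies the hypotheses of Lemma B.3, so the actual and ideal runs coincide.

Let $t$ lie in epoch $2T$. Use the first representation in (B.2) for the row-space component of the error, and the second for its orthogonal component. Since $\rho_{T-1}=\rho_T=h$,

$$\|v_t-q_{t0}(G)GM_i\|\le2Q\sqrt r\,\Lambda^{10}\theta H+2K\sqrt n\,\Lambda^3\theta h\le3Q\Lambda^{10}\theta h\sqrt n.$$

Summing the main terms over this epoch gives

$$\sum_{j=0}^{K-1}(I-G)^jF(G)^{2T-1}GM_i=F(G)^{2T}M_i.$$

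This vector is within $2Te^{-L}Bh\sqrt n\le\theta h\sqrt n$ of $M_i$. The final clipping cannot increase the error. Hence $\|\widehat X_i-X^*_i\|\le\Lambda^{11}\theta\sqrt n$, and substituting $\theta$ gives the first claim.

**Error of Algorithm 2.** Lemma B.3 applies with $f=0$ and $\xi_Q=g_b$. By the same decomposition, column $b$ of $Y$ is within $(Q+2K)\Lambda^3\theta\sqrt rH$ of $F(G)^{T-1}g_b$. It is therefore within $\Lambda^4\theta\sqrt rH$ of $Pg_b$.

Let $D$ have columns $Pg_b$. Lemma E.3 gives $\sigma_r(D)\ge\sqrt{Lr}\,H/(2\Lambda^2)$ with high probability. Since $\widehat PY$ is a best rank-$r$ approximation of $Y$,

$$\sigma_r(D)\,\|(I-\widehat P)P\|_F\le\|(I-\widehat P)D\|_F\le2\|Y-D\|_F.$$

Thus $\|(I-\widehat P)P\|_F\le4\Lambda^6\theta\sqrt r$, and

$$\|Z_*\widehat P-M\|_F\le\sqrt r\,\|Z_*-M\|+\|P(I-\widehat P)\|_F\le5\Lambda^6\theta\sqrt r.$$

Since $h^{-2}r=4mn$, the second claim follows. ∎

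## C Proof of Theorem 5.3

Consider a private mechanism with worst-case risk $R$. Both priors below have the form $X=UV^\top$, where $V\in\mathbb R^{n\times r}$ is standard Gaussian. By Lemma E.3, the singular values of $V$ lie in $[0.8\sqrt n,1.2\sqrt n]$ with probability at least $1-m^{-10}$.

We will check that, with probability at least $1-m^{-9}$, each prior produces a matrix in the class with entries bounded by $B_0=C_2\log m$. We may then clip the outputs to $[-B_0,B_0]$. By Cauchy–Schwarz on the exceptional event, the Bayes risk is at most $R+m^{-3}$.

**The statistical term.** Let the rows of $U$ be independent $\mathcal N(0,I/r)$ vectors. Gaussian tails and Lemma E.3 give the first two conditions in (3.1).

Each leading left singular projector $\Pi$ of $X$ is uniformly distributed given its rank, which is at most $r$. By concentration on the sphere, $\Pi_{ii}=O(r\log m/m)$. The component of $\Pi e_i$ orthogonal to $e_i$ has a uniform direction and norm at most $\sqrt{\Pi_{ii}}$. Hence $|\Pi_{il}|=O(\sqrt r\log m/m)$. A union bound gives the third condition.

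Reveal $V$ to the estimator. The posterior covariance of row $l$ of $U$ is $(rI+\sum V_jV_j^\top)^{-1}$, where the sum runs over the ratings of user $l$. With probability at least $1/3$, both $\sum\|V_j\|^2\le2kr$ and $V^\top V\succeq nI/2$ hold. The posterior covariance then has trace at least $r^2/(r^2+2kr)$. Therefore

$$R+m^{-3}\ge\frac r{6(r+2k)}. \tag{C.1}$$

**A prior for the privacy term.** Let $d=\min\{r,\lceil C_3r\log m/\mu^2\rceil\}$ and $m_0=\lfloor m/r\rfloor$. Partition the $r$ coordinates into blocks with sizes in $[d,2d]$. Form $U$ by stacking $m_0$ orthogonal matrices that are block diagonal for this partition, followed by zero rows. Denote its rows by $u_l$. Then $U^\top U=m_0I$.

Independent Haar blocks satisfy $|u_i^\top u_l|=O(\sqrt{\log m/d})$ for all $i\ne l$ with positive probability. For large $C_3$ and $C$, we can therefore fix $U$ with

$$|u_i^\top u_l|\le\mu/(4\sqrt r)\qquad(i\ne l).$$

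Since $m/(2r)\le m_0\le m/r$, the first two conditions in (3.1) hold as before. The leading projectors of $X$ are $U\Pi U^\top/m_0$, where $\Pi$ is a leading eigenprojector of $V^\top V$ and is uniform given its rank. Concentration on the sphere and polarization give

$$|u_i^\top\Pi u_l|\le|u_i^\top u_l|+O(\sqrt{\log m/r})\le\mu/(2\sqrt r),$$

simultaneously for all pairs and ranks, with the required probability. This proves the third condition.

**Choosing a coalition.** Put $c'=\min\{c,d\}$. Split the users of each diagonal block of each stacked matrix into sets with sizes in $[c'/2,c']$. These sets cover at least $m/2$ users. Hence one of them, $S$, satisfies

$$\mathbb E\|\Delta\|_F^2\le\alpha^2|S|n,\qquad\text{where }\Delta=\widehat X_S-X_S,\quad\alpha^2=2(R+m^{-3}).$$

The subscript $S$ selects rows. The rows of $U_S$ are orthonormal, and $U_Su_l\ne0$ for at most $2dm_0$ users $l$.

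**The score identity.** Let $\psi_{lj}$ be the sum of the noise variables in the ratings at position $(l,j)$. The vector $\psi_l$ is independent of $V$, with mean zero and covariance $pI$.

Fix $i\in S$ and an item $j$. Add $tu_i$ to $V_j$ and, for every $l$, subtract $t\,u_l^\top u_i$ from each noise variable at $(l,j)$. This leaves all ratings unchanged. Differentiating the Gaussian density along this shift at $t=0$ gives

$$\mathbb E\Big[\widehat X_{ij}\Big(X_{ij}-\sum_lu_i^\top u_l\,\psi_{lj}\Big)\Big]=0.$$

Define $I_l=(U_Su_l)^\top\Delta\psi_l$. Summing over $i$ and $j$, and using $\mathbb E[X_S\psi_l]=0$, we obtain

$$\sum_l\mathbb EI_l=\mathbb E\langle\widehat X_S,X_S\rangle\ge(1-\alpha)|S|n. \tag{C.2}$$

For $l\in S$, the vector $U_Su_l$ is a standard basis vector. Since $\mathbb E\|\psi_l\|^2=k$, Cauchy–Schwarz gives

$$\sum_{l\in S}\mathbb EI_l\le\alpha|S|\sqrt{nk}\le\alpha|S|n. \tag{C.3}$$

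**Using privacy.** For $l\notin S$, rerun the mechanism with the data of $l$ replaced by an independent copy given $V$. Let $I_l'$ use the new output and the original $\psi_l$. Then

$$\mathbb EI_l'=0,\qquad\mathbb EI_l'^2=p\,\mathbb E\|\Delta^\top U_Su_l\|^2.$$

These second moments sum to at most $pm_0\mathbb E\|\Delta\|_F^2$, and at most $2dm_0$ of them are nonzero. Thus

$$\sum_{l\notin S}\mathbb E|I_l'|\le\alpha m_0\sqrt{2dk|S|}. \tag{C.4}$$

Both $|I_l|$ and $|I_l'|$ are at most $(B_0\sqrt{|S|n}+\|X_S\|_F)\|\psi_l\|$. Their $L^2$ norms are therefore at most $b=2B_0|S|n$.

By Definition 3.1, their laws are $(\epsilon,\delta)$-indistinguishable. Integrating tail probabilities up to $b/\sqrt\delta$, and bounding the remainder by the second moment, gives

$$\mathbb E(I_l)_+\le e^\epsilon\,\mathbb E(I_l')_++2b\sqrt\delta,\qquad\mathbb E(I_l)_-\ge e^{-\epsilon}\,\mathbb E(I_l')_--2b\sqrt\delta.$$

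Hence $\mathbb EI_l\le2\epsilon\,\mathbb E|I_l'|+4b\sqrt\delta$. Since $\delta\le m^{-3}$ and $m$ is large, the terms $4b\sqrt\delta$ sum to at most $|S|n/4$. Combining this with (C.2)–(C.4) gives

$$\big(\tfrac34-2\alpha\big)|S|n\le2\epsilon\alpha m_0\sqrt{2dk|S|}.$$

So either $\alpha>1/4$, or

$$\alpha^2\ge\frac{|S|n^2}{128\,\epsilon^2m_0^2dk}\ge\frac{r\min\{cr/d,\ r\}\,n^2}{256\,m^2k\epsilon^2}. \tag{C.5}$$

By the choice of $d$, we have $\min\{cr/d,r\}\ge\min\{c\mu^2/(2C_3\log m),r\}$. The right sides of (C.1) and (C.5) are at least $1/(256m^2)$, so the additive $m^{-3}$ can be absorbed. Averaging the two bounds on $R$ proves the theorem. ∎

## D Proof of Lemma B.1

In this appendix, $\lesssim$ hides a factor $L^{O(1)}$ whose exponent does not depend on $C_1$. Taking $C_1$ large then gives the stated bounds. Put $\varsigma=h/\sqrt p$, so that

$$\varsigma=H\sqrt{r/k},\qquad\varsigma\sqrt n=\tfrac12\sqrt{r/N}\le\tfrac12\sqrt{r/k}=\varsigma\sqrt m.$$

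Write an ideal batch as $Z=M+E$. Its entries are independent compound Poisson variables. Let $Y$ be one rating at $(l,j)$ and let $s=thJ/p$. For $|s|\le1/L$,

$$\log\mathbb Ee^{tE_{lj}}=\frac pJ\,\mathbb E[e^{sY}-1-sY]\lesssim\varsigma^2t^2. \tag{D.1}$$

For fixed vectors $x,y$, Chernoff's bound gives, with high probability,

$$|x^\top Ey|\lesssim\varsigma\Big(\|x\|\|y\|+\frac{\|x\|_\infty\|y\|_\infty}{\sqrt p}\Big). \tag{D.2}$$

**Part (i).** Let $D_{lj}$ be the symmetric dilation of $e_le_j^\top$. Its eigenvalues lie in $\{0,\pm1\}$, and $\sum D_{lj}^2\preceq mI$. In the range of (D.1), we have $\log\mathbb Ee^{tE_{lj}D_{lj}}\preceq L^{O(1)}\varsigma^2t^2D_{lj}^2$. Lemma E.2 then gives

$$\|E\|\lesssim\varsigma(\sqrt m+p^{-1/2})\lesssim\sqrt{r/k}.$$

This implies $\|Z\|\lesssim1$ and $\|A_t-G\|\lesssim\sqrt{r/k}$.

A row contains Poisson$(k/J)$ ratings, and this count exceeds $k$ with probability at most $(e/J)^k\le e^{-L}$. By (D.2), all entries are $\lesssim h/p$. So the squared row norms are $\lesssim kh^2/p^2=r/(4N)$, and no row is zeroed.

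**Part (ii).** Inequality (D.2) gives $\|Ev\|_\infty\lesssim\varsigma\sqrt n\,\|v\|_\diamond$, which is the third bound.

Write $Z_t=M+E$ and $W_t=M+E'$, so that $\xi=M^\top Ev+E'^\top Z_tv$. For a unit vector $x$, (B.1) gives $\|Mx\|_\infty\lesssim\sqrt p$. Applying (D.2) to each of the two terms, conditionally on $Z_t$ for the second, yields

$$|x^\top\xi|\lesssim\varsigma\Big(\|v\|+\frac{\|Z_tv\|_\infty\|x\|_\infty}{\sqrt p}\Big). \tag{D.3}$$

For $x\in\mathcal A$, (B.1) gives $\|x\|_\infty\lesssim\sqrt p$, so (D.3) is $\lesssim\varsigma\|v\|$. This is the second bound.

For $x=e_j$, use $\|Z_tv\|_\infty\lesssim\sqrt p\,\|v\|+\|Ev\|_\infty\lesssim\sqrt k\,\|v\|_\diamond$. Then (D.3) is $\lesssim\varsigma\sqrt n\,\|v\|_\diamond$, which is the first bound.

**Part (iii).** By part (i), $z_i$ is $k$-sparse, with $\|z_i\|_\infty\lesssim h/p$ and $\|z_i\|\lesssim\varsigma\sqrt n\le1$. Hence $\|Mz_i\|_\infty\lesssim h^2n$, and (D.2) gives

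$$\|Z_0z_i\|_\infty\lesssim h^2\Big(n+\frac{\sqrt n}p+\frac1{p^2}\Big)\lesssim\frac rm\Big(1+\frac n{k^2}\Big).$$

Also $\|o_0\|\le\|A_0\|\|z_i\|\lesssim\varsigma\sqrt n$.

Write $\xi_0=G(z_i-M_i)+(A_0-G)z_i$. For a unit vector $x$ we have $\|Gx\|_\infty\lesssim\sqrt p$, so (D.2) gives $|x^\top G(z_i-M_i)|\lesssim\varsigma$. Applying (D.3) to the second term gives $[\xi_0]\lesssim\varsigma$ and

$$\|\xi_0\|_\infty\lesssim\varsigma+\frac hp\|Z_0z_i\|_\infty\lesssim h\Big(\sqrt{\frac nk}+\frac n{k^2}\Big)\lesssim\frac\chi{\sqrt k}.$$

The last step uses $r^3\le n$ and $r\le k$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Mironov, 2017).** Consider $a$ adaptive Gaussian releases on two inputs. Suppose that, for every history, the noise standard deviation is at least $\omega$ times the Euclidean distance between the two means. Put $\varrho=a/(2\omega^2)$. Then the transcripts have Rényi divergence at most $\gamma\varrho$ at every order $\gamma>1$, and they are $\big(\varrho+2\sqrt{\varrho\log(1/\delta)},\,\delta\big)$-indistinguishable.

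**Lemma E.2 (Tropp, 2012).** For independent random symmetric matrices $Y_a$ and any $t>0$ at which the expectations exist,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_aY_a\Big)\ge x\Big]\le e^{-tx}\operatorname{tr}\exp\Big(\sum_a\log\mathbb Ee^{tY_a}\Big).$$

**Lemma E.3 (Davidson and Szarek, 2001; Vershynin, 2018).** For $a\ge r$, all singular values of a standard Gaussian $a\times r$ matrix lie within $\sqrt r+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ lies within $t$ of its mean with probability at least $1-2e^{-dt^2/C}$.
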